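# Multivariate Analysis of Partially Aligned Network Series: The Exact Cost of Missing Vertex Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Most methods for multiple networks assume that each vertex can be followed from one network to the next. We study series in which $m$ vertices can be followed, the other $n$ are relabeled in every network, and the noise is too strong for the aligned vertices to identify the rest. For polynomially many aligned vertices and an unrestricted principal network, we find the cost of the missing labels, including its leading constant. If each observed edge has correlation $\rho$ with the principal network, then one aligned network is worth

$$\left(\frac{k!\,n}{(m\rho^2)^k}\right)^2,\qquad k=\left\lceil\frac{\log n}{\log m}\right\rceil,$$

partially aligned ones. A polynomial-time estimator attains this rate without matching any network to another. When $\rho^2\le(\log n)/n$, no estimator does better. When $\rho^2\gg(\log n)/n$, exhaustive search needs fewer networks by a factor of at least $n^2$, but low-degree polynomials still pay the full cost, with the same constant. The same factor governs two-sample testing.

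## 1 Introduction

Collections of networks arise in neuroscience, social dynamics and communications, where a common pattern is often too faint to see in any one network. Multivariate methods expose it by pooling. For example, the Semi-Symmetric Tensor PCA (SS-TPCA) of Weylandt and Michailidis (2022) stacks the adjacency matrices and extracts a "principal network." Stacking requires each row to refer to the same vertex throughout the series.

This often holds for only some vertices, such as anatomical landmarks or public accounts. Weylandt (2022) observes that two-sample tests exist under full alignment and under no alignment, and raises the partially aligned case for testing and for other statistical tasks. The usual remedy is to match the vertices first, using the aligned ones as seeds. Matching, however, needs individually informative networks, and pooling matters most when they are not.

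We determine how many networks are needed in this regime. An unaligned vertex can be recognized through its edges to the $m$ aligned vertices. Polynomials of degree $j$ in these edges span about $m^j$ dimensions, so separating $n$ vertices takes degree $k=\lceil\log n/\log m\rceil$. An edge has two endpoints, so reading it takes degree $2k+1$. We show that a statistic of this degree is asymptotically optimal.

### 1.1 Selected Background and Related Work

Josephs, Li and Kolaczyk (2021) recover a network from unlabeled noisy copies by matching and averaging, with guarantees at vanishing noise. Seeded matching is studied by Lyzinski, Fishkind and Priebe (2014) and Fraiman and Nisenzon (2026), among others. For Gaussian networks, Even and Ganassali (2025) show that alignment is impossible below $\rho^2\asymp(\log n)/n$, however many networks are observed. They also give low-degree evidence that it is hard well above this level. We estimate the network in both of these regimes.

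For testing, Ghoshdastidar et al. (2020) give minimax rates for aligned populations. Sabanayagam, Vankadara and Ghoshdastidar (2022) and Dan (2026) treat unaligned graphon models. Saxena and Lyzinski (2022) measure the power that specific tests lose when some labels are shuffled.

Our model is also an orbit recovery problem. In fixed dimension, the high-noise sample complexity of such problems is set by the degree of the invariants that identify the signal (Abbe, Pereira and Singer, 2018; Bandeira et al., 2023). Blum-Smith and Derksen (2025) bound this degree by twice a spanning degree plus one, a pattern that our $2k+1$ echoes. That theory does not give the dependence on dimension, which Romanov, Bendory and Ordentlich (2020) study for cyclic shifts. To our knowledge, the sample complexity of partially aligned series was not known even up to polynomial factors.

Several of our tools adapt earlier ideas:

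- Algorithm 2 follows moment methods for mixtures (Bhaskara et al., 2014) and the guessing of $O(\log n)$ bits in Ma, Shi and Steurer (2016).
- Subgraph expansions of the likelihood and cycle decompositions appear in Mao et al. (2024) and Wu, Xu and Yu (2023).
- We use the low-degree estimation framework of Schramm and Wein (2022), with degree counted per sample as in Brennan et al. (2021). Matching moments by a bounded correction is in the spirit of Diakonikolas, Kane and Stewart (2017).
- Lemma 6 is an area argument (Méasson, Montanari and Urbanke, 2008). The testing lower bound telescopes mutual information as in Raghavendra and Tan (2012).

### 1.2 Notation

For a sign vector $y$ and an index set $S$, let $y^S=\prod_{l\in S}y_l$. We write $\langle y,y'\rangle_S$ for the inner product restricted to $S$, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_q$ for $L^q$ norms. The standard normal distribution function is $\Phi$. Entropy $\mathsf H$ and mutual information $I$ use natural logarithms. Limits are taken as $n\to\infty$, and implied constants may depend on the fixed parameters $\alpha,\beta,\gamma$ below.

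For a uniform sign $a$ and an independent $\xi\sim N(0,1)$, put

$$\operatorname{mmse}(\gamma)=\mathbb E\big(a-\tanh(\gamma a+\sqrt\gamma\,\xi)\big)^2 .$$

This is the least mean squared error for estimating $a$ from $\sqrt\gamma\,a+\xi$.

### 1.3 Our Contributions

We make three contributions. First, we convert a partially aligned series into an aligned series with asymptotically white noise, in polynomial time. Second, we prove that this conversion gives the optimal limiting estimation error, among all estimators at weak signal and among low-degree polynomials throughout. Third, we find the sample complexity of two-sample testing at weak signal.

Section 2 gives the model and algorithms, Section 3 the theorems, and Section 4 their limitations. The Supplementary Materials contain complete proofs.

## 2 Partially Aligned Network Series

There are $m$ aligned vertices, called *anchors*, and $n$ *free* vertices. Edges and non-edges are coded as $+1$ and $-1$. The principal network is $M=(A,B)$, where:

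- $A=(a_{ij})$ is the symmetric sign matrix on the free vertices, with zero diagonal;
- $B\in\{\pm1\}^{n\times m}$, with rows $b_i$, records the edges from free vertices to anchors.

We omit the block between anchors, which is aligned and can be estimated by majority vote.

We observe $T$ independent networks $O_t=(X_t,Y_t)$. Each is obtained from $(A,B)$ by flipping every sign independently with probability $(1-\rho)/2$, and then permuting the free vertices uniformly at random. The value of $\rho$ is known. The loss is the fraction of wrong pairs under the best relabeling:

$$\ell(\hat A,A)=\min_{\pi}\binom n2^{-1}\#\{i<j:\hat a_{\pi(i)\pi(j)}\ne a_{ij}\}.$$

**Assumption 1.** We have $m=n^{\alpha+o(1)}$ and $\rho^2=n^{-\beta+o(1)}$, where $0<\alpha<2$, $1/\alpha$ is not an integer, and $\beta>\alpha$.

This assumption holds throughout. Set

$$k=\lceil1/\alpha\rceil,\quad \lambda=m\rho^2,\quad N=\binom mk,\quad \mu=N\rho^{2k},\quad T_*=\frac{n^2}{\rho^2\mu^2}\sim\frac1{\rho^2}\left(\frac{k!\,n}{\lambda^k}\right)^2 .$$

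Each of $\lambda$, $m^{k-1}/n$ and $n/N$ tends to zero polynomially fast. The quantity $\lambda$ is the total signal in one vertex's edges to the anchors.

### 2.1 Soft Alignment

For a set $G$ of anchors and $y\in\{\pm1\}^m$, define the unit vector

$$f_G(y)=\binom{|G|}k^{-1/2}\big(y^S\big)_{S\subseteq G,\ |S|=k}.$$

Let $F_G$ be the matrix with rows $f_G(b_i)$. We drop the subscript when $G=[m]$, and write $f(Y_t)$ for the result of applying $f$ to each row of $Y_t$.

**Algorithm 1 (Soft Alignment).** Input: the series and $B$.

1. For each $t$, compute $\Psi_t=\rho^{-k}(FF^\top)^{-1}F\,f(Y_t)^\top$.
2. Form $W_t=\rho^{-1}\Psi_tX_t\Psi_t^\top$, and let $\bar W$ be the average of the $W_t$.
3. Return $\hat a_{ij}=\operatorname{sign}\bar W_{ij}$.

The matrix $\Psi_t$ is a very noisy but unbiased estimate of the permutation that undoes the relabeling. Our guarantees hold for *typical* $B$, a condition defined in Supplement B and met by a $1-o(1)$ fraction of sign matrices.

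**Proposition 1.** Let $B$ be typical. Suppose that, before relabeling, $X_t$ has independent sign entries with mean $\rho A_t$, where $A_t$ is any symmetric matrix with zero diagonal and entries in $[-1,1]$. Then $\mathbb EW_t=A_t$. The entries of $W_t$ above the diagonal have covariance matrix $T_*(I+o(1))$ in operator norm, uniformly in $A_t$ and $B$.

The mean may vary with $t$. Thus, if the free block follows an SS-TPCA model with any factors and loadings, the aligned tensor $(W_t)$ has the same mean structure.

### 2.2 Learning the Edges to the Anchors

Split the anchors into groups $G_0,\dots,G_4$, with $|G_1|=\dots=|G_4|=\lfloor m/5\rfloor$. Write $f_a=f_{G_a}$ and $F_a=F_{G_a}$, and put $R=G_0\cup G_3\cup G_4$. Fix $J\subseteq G_0$ of size $\lceil\kappa\log n\rceil$, where $\kappa$ is a large constant.

A network whose $Y$ block has rows $y_x$ yields the matrices

$$\Gamma_0=\rho^{-2k}\sum_xf_1(y_x)f_2(y_x)^\top,\qquad \Gamma_l=\rho^{-2k-1}\sum_xy_{xl}\,f_1(y_x)f_2(y_x)^\top\quad(l\in R).$$

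**Algorithm 2 (Recovery of $B$).** Split the series into thirds, and use one third in each of the first three steps. Bars denote averages.

1. Let $P_1,P_2$ project onto the leading $n$ left and right singular vectors of $\bar\Gamma_0$.
2. For each $z\in\{\pm1\}^J$, find a leading singular pair $(w_1,w_2)$ of $K_z=|J|^{-1}\sum_{l\in J}z_lP_1\bar\Gamma_lP_2$.
3. For each such pair, estimate $h_l=w_1^\top(\mathbb E\Gamma_l)w_2$ for $l\in R\cup\{0\}$ by median of means. If $\hat h_0>0$ and $|\hat h_l|\ge0.95$ for all $l\in R$, record $(\operatorname{sign}\hat h_l)_{l\in R}$.
4. Repeat with $(G_1,G_2)$ and $(G_3,G_4)$ exchanged. Remove duplicates, join recorded vectors that agree on $G_0$, and return these as the rows of $\hat B$.

## 3 Optimality of Soft Alignment

Our main result identifies the optimal limiting error.

**Theorem 1 (Estimation).** Suppose $T/T_*\to\gamma\in(0,\infty)$.

(a) Algorithm 2 followed by Algorithm 1 runs in time $n^{O(1)}$. Uniformly over all $A$ and all typical $B$, it recovers $B$ up to row order with probability $1-o(1)$, and
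$$\mathbb E\,\ell(\hat A,A)\le\Phi(-\sqrt\gamma)+o(1).$$

(b) Suppose $\rho^2\le(\log n)/n$ and $M$ is uniformly random. Then every estimator, even one that is given $B$, satisfies
$$\mathbb E\,\ell(\hat A,A)\ge\Phi(-\sqrt\gamma)-o(1).$$

Letting $\gamma\downarrow0$ in (b) shows that $o(T_*)$ networks do no better than guessing. At stronger signal, the statistical barrier disappears and a computational barrier remains in the same place.

**Theorem 2 (Computation).** Let $M$ be uniformly random. Put $c=\min(\alpha,\beta-\alpha)/4$ and $D=\lfloor n^c\rfloor$.

(a) Suppose $T/T_*\to\gamma\in(0,\infty)$. Let the $g_{ij}$ be polynomials in the observations, of degree at most $D$ in each network separately, with coefficients that may depend on $B$. Then
$$\binom n2^{-1}\sum_{i<j}\mathbb E(g_{ij}-a_{ij})^2\ge\operatorname{mmse}(\gamma)-o(1).$$
The estimator $\tanh(\gamma\bar W_{ij})$ attains this value.

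(b) Suppose $n\rho^2/\log n\to\infty$. Then an exponential-time estimator using $O(\rho^{-2}\log n)$ networks has the following property with probability $1-o(1)$. After one common relabeling, it is correct on all but $o(n^2)$ entries of $A$ and all but $o(n)$ rows of $B$.

If $B$ is given, the recovered rows in (b) identify all but $o(n)$ labels. The error in (a) can then be driven to zero, so the two parts concern the same task. Their sample sizes differ by a factor exceeding $n^2$.

For testing, we observe two independent series of length $T$, with principal networks $(A,B)$ and $(A',B)$. We test $A=A'$ against $\ell(A,A')\ge1/4$. The *risk* of a test is the sum of its worst-case type I and type II errors, averaged over uniform $B$.

**Theorem 3 (Two-Sample Testing).**

(a) If $B$ is known and $T\gg T_*/n$, a polynomial-time test has vanishing risk. If $B$ is unknown and $T\gg(T_*/n)\log n$, some test has vanishing risk.

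(b) If $\rho^2\le(\log n)/n$ and $T\ll T_*/n$, every test has risk at least $1-o(1)$, even when $B$ is known.

### 3.1 Comparison with Aligned Series

In a fully aligned series of length $\gamma/\rho^2$, majority vote has limiting error $\Phi(-\sqrt\gamma)$. Theorem 1 therefore gives the exchange rate stated in the abstract.

| Alignment | $k$ | Networks needed for error $\Phi(-\sqrt\gamma)$ |
|---|---|---|
| Full | – | $\gamma/\rho^2$ |
| $1<\alpha<2$ | 1 | $\gamma\,n^2/(m^2\rho^6)$ |
| $1/2<\alpha<1$ | 2 | $4\gamma\,n^2/(m^4\rho^{10})$ |
| $1/3<\alpha<1/2$ | 3 | $36\gamma\,n^2/(m^6\rho^{14})$ |

The exponent of $T_*$ is $2+\beta+2\lceil1/\alpha\rceil(\beta-\alpha)$. It drops discontinuously whenever $m$ passes an integer root of $n$.

### 3.2 Proof Outline

The upper bounds rest on the near-orthonormality of the rows of $F$. The lower bounds have three steps.

1. We replace the likelihood by a nearly uniform density with the same moments up to degree $2D$. Low-degree estimators have the same squared error under both models. At weak signal, the two models are also close in total variation.
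2. We reveal a summary of $A$ that has entropy $o(n^2)$ and determines every subgraph statistic with at most $2k$ edges. Given this summary, a new network carries information at most $1/(2T_*)$ times the total posterior variance of $A$, up to lower-order terms.
3. Our estimator bounds that variance from above at every sample size. If any estimator beat it at one sample size, the accumulated information would be too small to ever recover $A$.

## 4 Discussion

Polynomially many aligned vertices make pooling possible in polynomial time, even when no network can be matched. The cost is large, and Theorems 1 and 2 indicate that better matching algorithms will not reduce it in this regime.

Our optimality results concern unrestricted principal networks under edge-flip noise. Proposition 1 also applies to low-rank networks, but those may admit better rates, which we do not determine. We do not treat integer values of $1/\alpha$ or a single pair of graphs drawn from graphons. Theorem 2(a) is unconditional for polynomials, but it is only evidence about general efficient algorithms.

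---

# Supplementary Materials

## A Standard Tools

**(T1) Hypercontractivity** (O'Donnell, 2014, Chapters 9–10). Let $g$ be a polynomial of degree $d$ in uniform signs, with homogeneous parts $g^{=j}$. Then $\|g\|_q^2\le\sum_j(q-1)^j\|g^{=j}\|_2^2$ for $q\ge2$, and $\|g\|_2\le e^d\|g\|_1$. For independent signs with means in $[-1/2,1/2]$, we have $\|g\|_4\le C^d\|g\|_2$.

**(T2) Gram matrices** (Vershynin, 2012, Theorem 5.62). Let $v_1,\dots,v_n$ be independent isotropic vectors of norm $\sqrt N$ in $\mathbb R^N$, with $N\ge n$. Put $\omega=N^{-1}\mathbb E\max_i\sum_{j\ne i}\langle v_i,v_j\rangle^2$. Then
$$\mathbb E\big\|N^{-1}(\langle v_i,v_j\rangle)_{ij}-I\big\|\le C\sqrt{\omega\log n/N}.$$

**(T3) Matrix Bernstein** (Tropp, 2012). Let $V_i$ be independent matrices of dimensions $n^{O(1)}$, with $\|V_i\|\le b$. Suppose $\|\sum\mathbb EV_iV_i^\top\|$ and $\|\sum\mathbb EV_i^\top V_i\|$ are at most $\sigma^2$. Then $\|\sum(V_i-\mathbb EV_i)\|=O(\sigma\sqrt{\log n}+b\log n)$ with probability at least $1-n^{-2}$.

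**(T4) Median of means.** The mean of a variable with variance $\sigma^2$ can be estimated within $\epsilon$, with failure probability $\delta\le1/2$, from $C(1+\sigma^2/\epsilon^2)\log(1/\delta)$ independent copies.

**(T5) The scalar channel** (Guo, Shamai and Verdú, 2005). The function $\operatorname{mmse}$ is continuous, and $\frac12\int_0^\infty\operatorname{mmse}(g)\,dg=\log2$.

## B Proofs of the Upper Bounds

All statistics in Section 2 are invariant under relabeling of the observed free vertices. We may therefore analyze them as if no relabeling occurred.

Call $B$ *typical* if both of the following hold:

- $\|F_GF_G^\top-I\|\le1/\log n$ for $G\in\{[m],G_1,\dots,G_4\}$;
- $|\langle b_i,b_j\rangle_G|\le\sqrt{6|G|\log n}$ for all $i\ne j$ and $G\in\{J,G_0,\dots,G_4\}$.

**Lemma 1.** A uniform $B$ is typical with probability $1-o(1)$.

*Proof.* The second condition follows from Hoeffding's inequality. For the first, put $N_G=\binom{|G|}k\asymp N$. The vectors $v_i=\sqrt{N_G}f_G(b_i)$ are independent and isotropic. For $i\ne j$, $\langle v_i,v_j\rangle$ has degree $k$ in the uniform signs $b_{il}b_{jl}$ and second moment $N_G$.

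Applying (T1) with $q=\log n$ gives $\mathbb E\max_{i\ne j}\langle v_i,v_j\rangle^2=O(N_G\log^kn)$. By (T2), $\mathbb E\|F_GF_G^\top-I\|=O\big((n\log^{k+1}n/N)^{1/2}\big)$, which is polynomially small. Apply Markov's inequality. ∎

**Lemma 2.** If $y$ is a noisy copy of $b_i$, then $\mathbb Ef_G(y)=\rho^kf_G(b_i)$ and
$$\|N_G\,\mathbb Ef_G(y)f_G(y)^\top-I\|\le(1+\lambda)^k-1=o(1).$$

*Proof.* We have $\mathbb Ey^S=\rho^{|S|}b_i^S$. The $(S,S')$ entry of $N_G\mathbb Ef_Gf_G^\top$ thus has absolute value $\rho^{|S\triangle S'|}$, and the diagonal entries equal one. The absolute off-diagonal sum in each row is at most $\sum_{j\ge1}\binom kjm^j\rho^{2j}$. ∎

### B.1 Proof of Proposition 1

Drop the index $t$. The columns $\psi_x$ of $\Psi$ are independent of each other and of $X$. By Lemma 2 and typicality,

$$\mathbb E\psi_x=e_x,\qquad\mathbb E\psi_x\psi_x^\top=\mu^{-1}(I+o(1)).$$

Write $\psi_x=e_x+\xi_x$ and $X=\rho A+E$. The entries of $E$ above the diagonal are independent and centered, with variance $1-o(1)$. Since $X$ has zero diagonal, every symmetric matrix $\Theta$ satisfies

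$$\langle\Theta,W-A\rangle=\frac2\rho\sum_{x<y}E_{xy}\psi_x^\top\Theta\psi_y+2\sum_x\xi_x^\top\Theta Ae_x+2\sum_{x<y}a_{xy}\xi_x^\top\Theta\xi_y .$$

Each sum has centered, uncorrelated summands. The three terms have variances

$$(2+o(1))T_*\|\Theta\|_F^2,\qquad O(n^2/\mu)\|\Theta\|_F^2,\qquad O(n^2/\mu^2)\|\Theta\|_F^2,$$

where the second uses $\|A\|\le n$. The last two are $o(T_*)\|\Theta\|_F^2$. Taking $\Theta_{ij}=\theta_{ij}/2$ off the diagonal and zero on it gives
$$\operatorname{Var}\sum_{i<j}\theta_{ij}W_{ij}=(1+o(1))T_*\sum_{i<j}\theta_{ij}^2. \qquad ∎$$

The entry $W_{ij}$ is a polynomial of degree $2k+1$, so its fourth central moment is $O(T_*^2)$ by (T1). Let $\bar W^{(t)}$ be the average over $t$ networks. If $t/T_*\to g\in(0,\infty)$, the Berry–Esseen theorem gives

$$\sqrt g\,\big(\bar W^{(t)}_{ij}-a_{ij}\big)\Rightarrow N(0,1),\tag{1}$$

uniformly over $i<j$, all $A$ and all typical $B$.

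### B.2 Proof of Theorem 1(a)

For unit vectors $w_1,w_2$, put $c_i=\langle w_1,f_1(b_i)\rangle\langle w_2,f_2(b_i)\rangle$. Since $G_1$, $G_2$ and $R$ are disjoint, $h_0=\sum_ic_i$ and $h_l=\sum_ic_ib_{il}$ for $l\in R$. Typicality gives

$$\sum_i|c_i|\le\|F_1\|\|F_2\|=1+o(1),\qquad \frac1{|R|}\sum_{l\in R}h_l^2\le\sum_ic_i^2+o(1)\le\max_i|c_i|+o(1).\tag{2}$$

Call the pair $(w_1,w_2)$ *good for $i$* if $c_i\ge0.998$.

**Lemma 3.** Suppose step 3 receives $n^{O(1)}$ pairs, including one that is good for each $i$. Then $O((T_*/n)\log n)$ fresh networks suffice for it to record exactly the rows of $B$ restricted to $R$, with probability $1-o(1)$.

*Proof.* By Lemma 2, $w_1^\top\Gamma_lw_2$ has variance $O(n\rho^{-4k-2}N^{-2})=O(T_*/n)$. By (T4), all the $h_l$ are estimated within $0.01$.

If a pair is good for $i$, then (2) gives $h_0\ge0.99$ and $b_{il}h_l\ge0.99$ for all $l\in R$. So row $i$ is recorded.

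Conversely, an accepted pair has $|h_l|\ge0.94$ for all $l\in R$. By (2), some $|c_i|\ge0.88$, and the other $|c_j|$ sum to at most $0.13$. The condition $\hat h_0>0$ forces $c_i>0$. The recorded vector is therefore row $i$. ∎

It remains to show that steps 1 and 2 supply good pairs.

*Step 1.* We have $\mathbb E\Gamma_0=F_1^\top F_2$. Apply (T3) to the summands indexed by network and vertex. Each has norm $\rho^{-2k}$ and second moments of norm $O(\rho^{-4k}/N)$. Hence

$$\|\bar\Gamma_0-F_1^\top F_2\|=O\left(\sqrt{\frac{N\rho^2\log n}n}+\frac{\log n}{\rho^{2k}T_*}\right).$$

For large $n$ we have $m^{k-1}\le n$ and $\sqrt m\le n$, so

$$\frac{N\rho^2}n\le\lambda,\qquad\frac1{\rho^{2k+1}T_*}=\frac{N\rho\mu}{n^2}\le\mu\sqrt\lambda.\tag{3}$$

The error is therefore $o(1)$. Since $F_1^\top F_2$ has rank $n$, we get $\|(I-P_1)\bar\Gamma_0\|=o(1)$, and hence $\|(I-P_1)F_1^\top F_2\|=o(1)$. Multiplying by a right inverse of $F_2$ of norm $1+o(1)$ gives $\|(I-P_1)F_1^\top\|=o(1)$. The same holds for $P_2$ and $F_2$.

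*Step 2.* Condition on $P_1,P_2$, and let $z$ be the restriction of $b_i$ to $J$. The summands of $K_z$ are
$$\rho^{-2k-1}\zeta_x\,P_1f_1(y_x)\,(P_2f_2(y_x))^\top,\qquad \zeta_x=\langle z,y_x\rangle_J/|J|.$$
The three random factors are independent. Also $\mathbb E\zeta_x^2\le2/|J|$, and $\mathbb E\|P_af_a(y_x)\|^2=O(n/N)$ by Lemma 2. Each summand therefore has second moments of norm $O(n/(\rho^2\mu^2|J|))$. By (T3) and (3), simultaneously for all $i$,

$$\|K_z-\mathbb EK_z\|=O\Big(\sqrt{T_*\log n/(T|J|)}\Big)+o(1)=O(\kappa^{-1/2})+o(1).$$

The mean is $\mathbb EK_z=P_1F_1^\top\operatorname{diag}_j(\langle b_i,b_j\rangle_J/|J|)F_2P_2$. By typicality and step 1, it is within $\sqrt{6/\kappa}+o(1)$ of $f_1(b_i)f_2(b_i)^\top$. For large $\kappa$, we conclude that $\|K_z-f_1(b_i)f_2(b_i)^\top\|\le0.001$. A leading singular pair then has $c_i\ge\|K_z\|-0.001\ge0.998$.

The rows of $B$ are distinct on $G_0$, so step 4 returns $B$ up to row order. On that event, Algorithm 1 returns a relabeling of the estimate it would produce from $B$ itself. By (1), each entry of that estimate is wrong with probability $\Phi(-\sqrt\gamma)+o(1)$. Finally, $T$, $N$ and $2^{|J|}$ are polynomial in $n$. ∎

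### B.3 Proof of Theorem 3(a)

Suppose $B$ is known and typical. Split each series in half. For $a=1,2$, let $\Delta_a$ be the difference between the two series' averages of $W_t$ over half $a$, viewed as a vector indexed by $i<j$. Put $\delta=(a_{ij}-a'_{ij})_{i<j}$.

By Proposition 1, the $\Delta_a$ are independent with mean $\delta$ and covariance at most $\sigma^2I$, where $\sigma^2=O(T_*/T)=o(n)$. So $\langle\Delta_1,\Delta_2\rangle$ has mean $\|\delta\|^2$ and variance at most $2\sigma^2\|\delta\|^2+n^2\sigma^4=o(n^4)$. The mean is zero under the null and at least $\binom n2$ under the alternative. Thresholding at $\frac12\binom n2$ gives vanishing risk.

If $B$ is unknown, we recover it with an exhaustive search in place of steps 1 and 2. For each $z\in\{\pm1\}^m$, take the pair $(f_1(z),f_2(z))$ and put $q(z)=|R|^{-1}\sum_{l\in R}z_lh_l$. Since $\mathbb E(\langle z,y_x\rangle_R/|R|)^2=O(1/m)$ and $\rho^2\le1/m$, the one-network estimates of $q(z)$ and $h_0$ have variance $O(T_*/(nm))$. By (T4), $O(T_*/n)$ networks estimate all of them within $10^{-4}$.

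Keep $z$ if $\hat q(z)\ge0.9998$ and $\hat h_0>0$. By (2), every row of $B$ is kept. By (2) and Cauchy–Schwarz, every kept $z$ has $c_i\ge0.999$ for some $i$, and then $\langle z,b_i\rangle_R\ge0.99|R|$.

Joining kept vectors whose correlation on $R$ exceeds $1/2$ therefore gives exactly $n$ clusters. Pass one pair from each cluster to step 3, apply Lemma 3, and finish with step 4. The test statistic does not depend on the order of the rows. ∎

### B.4 Proof of Theorem 2(b)

Take $T=C\rho^{-2}\log n$ with $C$ large. Let $\hat A$ be the maximum likelihood estimate from the first half of the $X_t$.

If $\ell(A',A)\ge\epsilon$, the Hellinger affinity between the laws of one $X_t$ under $A$ and $A'$ is at most
$$n!\,(1-\rho^2)^{\epsilon\binom n2/2}\le e^{-\epsilon\rho^2n^2/8}.$$
The first bound follows from subadditivity of the square root over the two mixtures. The probability that $A'$ has likelihood at least that of $A$ is at most this affinity to the power $T/2$. A union bound over $A'$ gives $\ell(\hat A,A)\to0$ in probability. Relabel so that $\hat A$ and $A$ differ in $o(n^2)$ entries.

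Now relabel each remaining network to maximize the inner product of $X_t$ with $\hat A$. By Hoeffding's inequality, noise contributes $O(n\sqrt{n\log n})=o(\rho n^2)$, uniformly over networks and permutations. Each resulting permutation of the true labels thus changes only $o(n^2)$ entries of $A$.

A permutation moving $\epsilon n$ vertices moves at least $\epsilon n^2/3$ pairs. Omit one pair from each of its cycles on these pairs. Over uniform $A$, the changes at the remaining pairs are independent fair coins. By a union bound, every such permutation changes $\Omega(\epsilon n^2)$ entries. So each network has only $o(n)$ misplaced vertices.

Hence all but $o(n)$ vertices are placed correctly in at least three quarters of the networks. The placements are independent of the noise in the $Y_t$. For those vertices, each entry of the average relabeled $Y_t$ has a mean of the correct sign and of size at least $\rho/2$. Hoeffding's inequality shows that all their signs are correct. ∎

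## C Proofs of the Lower Bounds

Here $M$ is uniform. Let $\mathcal P$ be the set of vertex pairs with at least one free endpoint, and call a pair *inner* if both endpoints are free. Densities and norms refer to the uniform measure on $\{\pm1\}^{\mathcal P}$.

A *motif* $H$ is an orbit of subsets of $\mathcal P$ under permutations of the free vertices. Let $e(H)$ be its number of edges and $\#H$ the size of the orbit. The functions

$$\phi_H(x)=(\#H)^{-1/2}\sum_{S\in H}x^S$$

are orthonormal. One observed network has density

$$L_M(x)=\mathbb E_\pi\prod_{p\in\mathcal P}(1+\rho M_px_{\pi(p)})=\sum_H\rho^{e(H)}\phi_H(M)\phi_H(x).$$

A motif with $j$ edges has a representative using at most the first $2j$ free vertices, which offer at most $2j(m+j)$ pairs. Let $\nu_j$ count the motifs with $j$ edges, and let $\nu_j'$ count those having an inner edge. For $\nu'_j$ we may place that edge at $\{1,2\}$. For $1\le j\le m$ this gives

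$$\nu_j\le\binom{4jm}j\le(12m)^j,\qquad\nu'_j\le\binom{4jm}{j-1}\le(22m)^{j-1}.\tag{4}$$

### C.1 A Surrogate Model

Let $c$ and $D$ be as in Theorem 2, and put $\eta=n^{-c/4}$. Note that $2D\le m$ for large $n$. Write $L_M^{\le2D}=1+r_M$ for the part of $L_M$ of degree at most $2D$.

**Lemma 4.** For large $n$, there are densities $\tilde L_M$ with $|\tilde L_M-1|\le2\eta$, and a set of *regular* $M$ of probability $1-o(1)$, such that:

(a) for regular $M$, $\tilde L_M$ and $L_M$ have the same moments up to degree $2D$;

(b) $\mathbb E\|\tilde L_M-L_M^{\le2D}\|_2^2\le e^{-D}$;

(c) if $\rho^2\le(\log n)/n$, then $\mathbb E\,\mathrm{TV}(\tilde L_M,L_M)\le e^{-D/4}$.

*Proof.* Regard $r=r_M(x)$ as a polynomial in $(M,x)$. Its part of degree $2j$ has squared norm $\nu_j\rho^{2j}$. By (T1) and (4),

$$\|r\|_D^2\le\sum_{j\ge1}(12D^2\lambda)^j\le n^{-c}=\eta^4.$$

Put $r'=r\mathbf 1\{|r|>\eta\}$. Then $\mathbb Er'^2\le\eta^{2-D}\mathbb E|r|^D\le\eta^D$. Call $M$ regular if $\|r'_M\|_2\le\eta^{D/4}$. By Markov's inequality, this fails with probability at most $\eta^{D/2}$.

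Let $M$ be regular. By (T1), every polynomial $g$ of degree at most $2D$ satisfies
$$|\langle r'_M,g\rangle|\le e^{2D}\eta^{D/4}\|g\|_1\le e^{-D}\|g\|_1.$$
By the Hahn–Banach theorem, there is a function $s_M$ with $\|s_M\|_\infty\le e^{-D}$ and $\langle s_M,g\rangle=\langle r'_M,g\rangle$ for all such $g$. Define

$$\tilde L_M=1+r_M-r'_M+s_M.$$

This function is within $2\eta$ of one and satisfies (a). In particular it is a density. For irregular $M$, put $\tilde L_M=1$. By Cauchy–Schwarz, the left side of (b) is at most $4e^{-2D}+\|r\|_4^2\,\eta^{D/4}\le e^{-D}$.

For (c), put $\tau=\frac32\rho^2$. Burnside's lemma gives

$$\sum_j\nu_j\tau^j=\mathbb E_\pi\prod_{\mathcal C}(1+\tau^{|\mathcal C|}),$$

where $\mathcal C$ runs over the cycles of $\pi$ acting on $\mathcal P$.

A permutation with $u$ fixed points fixes at most $um+u^2/2+n$ pairs, and $u$ fixed points occur with probability at most $1/u!$. Longer cycles contribute a factor of at most $\exp(\tau^2|\mathcal P|)$. We have $\tau m\le1$ and $\tau n+\tau^2|\mathcal P|=O(\log^2n)$. Since $(\log x)/x$ decreases for $x\ge3$, we also have $\tau u^2/2\le\frac34u\log u$ for $3\le u\le n$. Thus

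$$\sum_j\nu_j\tau^j\le e^{O(\log^2n)}\sum_{u\ge0}\frac{e^uu^{3u/4}}{u!}=e^{O(\log^2n)}.$$

It follows that
$$\mathbb E\|L_M-L_M^{\le2D}\|_2^2=\sum_{j>2D}\nu_j\rho^{2j}\le(2/3)^{2D}e^{O(\log^2n)}\le e^{-D/2}.$$
Together with (b), this proves (c). ∎

In the *surrogate model*, the networks are independent with density $\tilde L_M$ given $M$. The limit (1) used only four moments of a polynomial of degree $2k+1$. It therefore holds in the surrogate model whenever $M$ is regular and $B$ is typical.

### C.2 The Information in One Network

Write $b^S=(b_i^S)_{i\le n}$. Let $Z$ consist of:

- the vectors $Ab^S$ for all $|S|\le k-1$;
- the values $\phi_H(M)$ for all motifs with at most $2k$ edges, at least two of them inner.

These are $O(nm^{k-1}+m^{2k-2})$ numbers, each taking $n^{O(1)}$ values. Hence

$$\mathsf H(Z\mid B)=o(n^2).\tag{5}$$

For a collection $\mathcal F$ of random variables, put $v(\mathcal F)=\binom n2^{-1}\sum_{i<j}\mathbb E\operatorname{Var}(a_{ij}\mid\mathcal F)$.

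**Lemma 5.** In the surrogate model, let $\mathcal F$ contain $B$ and $Z$. Let $O$ be a network independent of $\mathcal F$ given $M$. Then, uniformly in $\mathcal F$,

$$I(A;O\mid\mathcal F)\le\binom n2\frac{v(\mathcal F)+o(1)}{2T_*}.$$

*Proof.* The left side is the expected Kullback–Leibler divergence of $\tilde L_M$ from $\mathbb E[\tilde L_M\mid\mathcal F]$. Both densities are at least $1-2\eta$. Taylor expansion of $x\log x$ therefore bounds it by
$$\frac1{2(1-2\eta)}\,\mathbb E\big\|\tilde L_M-\mathbb E[\tilde L_M\mid\mathcal F]\big\|_2^2 .$$

Put $\iota=n^2/T_*\asymp\rho^2\lambda^{2k}$. By Lemma 4(b), replacing $\tilde L_M$ with $L_M^{\le2D}$ changes this expectation by $o(\iota)$. So it suffices to prove

$$\sum_{e(H)\le2D}\rho^{2e(H)}\,\mathbb E\operatorname{Var}(\phi_H(M)\mid\mathcal F)\le\binom n2\frac{v(\mathcal F)}{T_*}+o(\iota).\tag{6}$$

Each expected variance is at most $\mathbb E\phi_H^2=1$. We first dispose of three classes of motifs.

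- Motifs with no inner edge, and motifs listed in $Z$, contribute zero.
- Motifs with an inner edge and at least $2k+2$ edges contribute at most $\sum_{j\ge2k+2}\rho^2(22\lambda)^{j-1}=O(\lambda\iota)$, by (4).
- There are $O(m^{2k-1})$ motifs with $2k+1$ edges, at least two of them inner. They contribute $O(\iota/m)$.

Each remaining motif has one inner edge and at most $2k$ edges to anchors. Let its free vertices be $1,\dots,d$, with inner edge $\{1,2\}$ and anchor neighborhoods $S_1,\dots,S_d$. The sets $S_3,\dots,S_d$ are nonempty. Then $\phi_H(M)$ is a constant of order $n^{-d/2}$ times

$$\sum_{i_1,\dots,i_d\text{ distinct}}a_{i_1i_2}\prod_wb_{i_w}^{S_w}.$$

Remove the distinctness constraint by Möbius inversion over partitions of $[d]$. Partitions that merge $1$ and $2$ give zero. Every other partition gives a bounded multiple of $(b^S)^\top Ab^{S'}$, times one function of $B$ for each further block. Here $S$ and $S'$ are the symmetric differences of the neighborhoods in the blocks of $1$ and $2$.

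Such a term is determined by $(B,Z)$ unless $|S|=|S'|=k$. In that case $e(H)=2k+1$, and the two blocks carry all the anchor edges, so there is no further block. Moreover,

$$\mathbb E\big[((b^S)^\top Ab^{S'})^2\mid B\big]\le2n^2.\tag{7}$$

Thus each motif with $d\ge3$ has expected conditional variance $O(1/n)$, and zero unless it has $2k+1$ edges. There are $O(m^{2k})$ such motifs, so they contribute $O(\iota/n)$.

What remains are the motifs with $d=2$ and $|S_1|=|S_2|=k$. They correspond to unordered pairs $\{S,S'\}$, with orbit size $n(n-1)$ if $S\ne S'$ and $\binom n2$ otherwise. With $\Delta=A-\mathbb E[A\mid\mathcal F]$, their total contribution is exactly

$$\frac{\rho^{4k+2}}{2n(n-1)}\,\mathbb E\sum_{S,S'}\big((b^S)^\top\Delta\,b^{S'}\big)^2=\frac{\rho^2\mu^2}{2n(n-1)}\,\mathbb E\|F^\top\Delta F\|_F^2 .$$

By (7) and Lemma 1, atypical $B$ contribute $o(\iota)$. For typical $B$, we have $\|F^\top\Delta F\|_F^2\le(2+o(1))\sum_{i<j}\Delta_{ij}^2$. Since $\rho^2\mu^2/n^2=1/T_*$, this proves (6). ∎

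### C.3 The Area Argument

Let $\mathcal F_t=(B,Z,O_1,\dots,O_t)$.

**Lemma 6.** In the surrogate model, suppose $T/T_*\to\gamma\in(0,\infty)$. Let $\hat\pi$ be any permutation-valued function of $(M,O_1,\dots,O_T)$. Then
$$\liminf v(\mathcal F_T,\hat\pi)\ge\operatorname{mmse}(\gamma).$$

*Proof.* Extend the series beyond time $T$. Put $\mathcal G_t=\mathcal F_t$ for $t<T$, and $\mathcal G_t=(\mathcal F_t,\hat\pi)$ for $t\ge T$. The function $v_n(g)=v(\mathcal G_{\lfloor gT_*\rfloor})$ is nonincreasing and at most one. Using the estimator $\tanh(g\bar W_{ij}^{(t)})$ with $t=\lfloor gT_*\rfloor$, the limit (1) gives

$$\limsup_nv_n(g)\le\operatorname{mmse}(g)\qquad\text{for every }g>0.\tag{8}$$

Fix $g_1>\gamma$, and put $T'=\lfloor g_1T_*\rfloor$. The chain rule gives

$$\binom n2\log2=\mathsf H(A\mid B)\le\mathsf H(Z\mid B)+\log n!+\sum_{t<T'}I(A;O_{t+1}\mid\mathcal G_t)+\mathsf H(A\mid\mathcal G_{T'}).$$

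Apply (5) to the first term and Lemma 5 to the sum. Bound the last term entry by entry, using Fano's inequality and (1). With $\mathsf h$ denoting binary entropy, we obtain

$$\log2\le\frac12\int_0^{g_1}v_n(g)\,dg+\mathsf h\big(\Phi(-\sqrt{g_1})\big)+o(1).$$

Suppose $v(\mathcal G_T)\to v_0<\operatorname{mmse}(\gamma)$ along a subsequence. Along it, $\limsup v_n(g)\le v_0$ for every $g>\gamma$, in addition to (8). Apply the reverse Fatou lemma and let $g_1\to\infty$. By (T5),

$$\log2\le\log2-\frac12\int_\gamma^\infty(\operatorname{mmse}(g)-v_0)_+\,dg.$$

The integral is positive by continuity, which is a contradiction. ∎

### C.4 Proof of Theorem 1(b)

Since $T$ is polynomial in $n$, Lemma 4(c) lets us work in the surrogate model. We may assume the estimator is deterministic. Let $\hat\pi$ attain the minimum in $\ell(\hat A,A)$, and let $\hat a_{ij}$ now denote the entries relabeled by $\hat\pi$.

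Put $\theta_{ij}=\mathbb E[a_{ij}\mid\mathcal F_T,\hat\pi]$ and $\tilde\theta_{ij}=\tanh(\gamma\bar W_{ij})$. Write $\operatorname{avg}$ for the average over $i<j$. By orthogonality, (1) and Lemma 6,

$$\operatorname{avg}\mathbb E(\theta_{ij}-\tilde\theta_{ij})^2=\operatorname{avg}\mathbb E(a_{ij}-\tilde\theta_{ij})^2-v(\mathcal F_T,\hat\pi)\to0.$$

Each $\hat a_{ij}$ is a function of $(\mathcal F_T,\hat\pi)$, so

$$1-2\,\mathbb E\ell(\hat A,A)=\operatorname{avg}\mathbb E\,\hat a_{ij}\theta_{ij}\le\operatorname{avg}\mathbb E|\tilde\theta_{ij}|+o(1)\to\mathbb E\big|\tanh(\gamma a+\sqrt\gamma\xi)\big|.$$

The hyperbolic tangent here is the posterior mean of $a$ in the scalar channel. The limit therefore equals $\mathbb E[a\operatorname{sign}(\sqrt\gamma a+\xi)]=1-2\Phi(-\sqrt\gamma)$. ∎

### C.5 Proof of Theorem 2(a)

Fix a regular $M$. The function $(g_{ij}-a_{ij})^2$ has degree at most $2D$ in each network. By independence and Lemma 4(a), its expectation given $M$ is the same in the true and surrogate models.

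Discard the irregular $M$, which can only lower the true error. In the surrogate model, clip $g_{ij}$ to $[-1,1]$, which also lowers the error. Restoring the irregular $M$ now adds at most $4\,\mathbb P(M\text{ irregular})=o(1)$.

The true average error is therefore at least $v(\mathcal F_T)-o(1)$, where $v$ is computed in the surrogate model. Apply Lemma 6 with constant $\hat\pi$. Attainment follows from (1). ∎

### C.6 Proof of Theorem 3(b)

Put $\epsilon=nT/T_*\to0$. In the surrogate model, let $U_1,U_2,\dots$ be successive batches of $T$ networks. Define

$$\mathcal H_j=(B,Z,U_1,\dots,U_j),\qquad I_j=I(A;U_{j+1}\mid\mathcal H_j).$$

Lemma 5 gives $0\le I_j\le\epsilon n$. The batches are independent and identically distributed given $M$, so

$$I(U_{j+1};U_{j+2}\mid\mathcal H_j)=I_j-I_{j+1}.$$

Summing over $0\le j<n$, we find a $j<n$ for which this quantity is at most $\epsilon$.

Define two priors by first drawing $\mathcal H_j$, which includes $B$. Under the null, draw $A=A'$ from the posterior given $\mathcal H_j$. Under the alternative, draw $A$ and $A'$ independently from that posterior.

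Generate the two series from the surrogate model. The divergence of the null law from the alternative law of $\mathcal H_j$ and the two series is exactly $I(U_{j+1};U_{j+2}\mid\mathcal H_j)\le\epsilon$. By Pinsker's inequality, their total variation distance vanishes. Both $(A,B)$ and $(A',B)$ are marginally uniform, so Lemma 4(c) transfers this conclusion to series drawn from the true model.

It remains to check separation under the alternative. By data processing and (5),

$$I(A;A')\le I(A;\mathcal H_j)\le o(n^2)+n\cdot\epsilon n=o(n^2).$$

For independent uniform $A$ and $A'$, the event $\{\ell(A,A')<1/4\}$ has probability at most $n!\exp(-\binom n2/8)=e^{-\Omega(n^2)}$. For any laws $P,Q$ and event $\mathcal E$,
$$P(\mathcal E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(\mathcal E))}.$$
So this event has probability $o(1)$ under the alternative prior. Every test therefore has risk at least $1-o(1)$. ∎
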